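# Alternating Clustering and Classification Is Slow on Perturbed and on Random Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating Clustering and Classification (ACC) divides the positive class into hidden clusters and trains a Support Vector Machine (SVM) for each cluster against all negative samples. It is known to terminate. We show that, unlike $k$-means, it does not have polynomial smoothed complexity, and we do so in two strong senses. First, we construct data with two clusters on which ACC, from a uniformly random start, takes $n^{\Omega(\log n/\log\log n)}$ iterations with probability at least $1/8$. This holds after *every* perturbation of all samples within an inverse polynomial radius, because the iterations themselves measure and cancel the perturbation. Second, we consider three or more clusters and independent Gaussian samples in dimension between $n^{1+\gamma}$ and $n^{2-\gamma}$. With high probability, some start then leads to $2^{n^{\Omega(1)}}$ iterations.

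## 1 Introduction

Patients are hospitalized for different reasons, and one linear rule may not separate all of them from the healthy population. Dai et al. [1] proposed ACC for this situation. It alternates between fitting one SVM per positive cluster and moving each positive sample to the classifier that suits it best. They state that the process converges, but give no rate. The immediate bound is the number of cluster assignments, which is exponential.

The natural hope is that ACC behaves like $k$-means. That method can take exponentially many iterations [2], yet a small random perturbation of any input makes the expected number polynomial, from every start [3]. A long run must consist mostly of tiny improvements, and noise destroys the near-ties that produce them.

We prove that this hope fails for ACC. In our first construction, one group of samples performs a binary search for the noise affecting a second group, cancels it, and then runs the second group many times. Iterating the construction gives a superpolynomial bound in which neither the data nor the start depends on the noise. Our second result needs no designed data. The choice of initial clusters alone can embed a binary counter, to exponential precision, in a Gaussian sample.

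Sec. 2 discusses earlier work, and Sec. 3 defines ACC and reduces it to a simpler dynamical system. We treat perturbed data in Sec. 4 and random data in Sec. 5, and conclude in Sec. 6.

## 2 Related work

Alternating between assignments and SVM training also underlies latent SVMs [4] and discriminative sub-categorization [5]. We know of no superpolynomial iteration bound for ACC, even without noise. The exponential bound in [6] concerns the regularization path of a single SVM.

Smoothed analysis [7] gives polynomial bounds for $k$-means [3] and for single-vertex local search for Max-Cut on complete graphs [8]. In both cases every numerical parameter is perturbed.

Two lower bounds are closest to ours. Christ and Yannakakis [9] give a stretched exponential bound for policy iteration from a specified start. It survives all small perturbations of the *nonzero* parameters. Michel and Scott [10] give one for 3-FLIP on a sparse graph with random weights and a random start. Their long execution is selected with knowledge of the weights, and they leave dense graphs and specific pivot rules open. In Sec. 4 every coordinate is perturbed, so all parts of the construction interact, and we have no control over the moves.

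We borrow several ideas. Larger gadgets restart smaller ones in [2]. Random subset sums [11] are used in [10] to tune improvements to exponential precision; Sec. 5 needs a nonlinear, high-dimensional version of that step. The tendency of all high-dimensional samples to be support vectors is studied in [12]. Our binary search is the successive approximation used in analog-to-digital conversion.

## 3 Problem definition

We are given positive samples $x_i^+$ and negative samples $x_j^-$ in $\mathbb R^D$, and an assignment $l(i)\in\{1,\dots,L\}$. An iteration of ACC first finds, for each cluster, the classifier $f^l(x)=\beta^l\cdot x+\beta_0^l$ attaining

$$O^l=\min_{\|\beta^l\|_1\le T^l}\ \tfrac12\|\beta^l\|^2+\lambda^+\!\!\sum_{i:\,l(i)=l}\!\!(1-f^l(x_i^+))_++\lambda^-\sum_j(1+f^l(x_j^-))_+ .\tag{1}$$

Each positive sample $x$ then moves to the cluster maximizing the *projection* $\beta^l\cdot x$, provided its *score* $f^l(x)$ does not decrease. ACC stops when no sample moves or $\sum_lO^l$ fails to decrease. We use all features for clustering and allow arbitrary tie-breaking.

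**Networks.** In our instances only a few samples move, between clusters 1 and 2. Write $\bar l=3-l$. A *network* has nodes $0,\dots,N$ and, for $l=1,2$, numbers $h_i^l$ and $G_{ij}^l$ ($i\ge0$, $j\ge1$). The block of $G^l$ with $i,j\ge1$ is symmetric and positive definite. Node $0$ represents the origin and belongs to no cluster.

An assignment of nodes $1,\dots,N$ determines unique *multipliers* $\alpha^l\ge0$, supported on cluster $l$, whose *slacks* $s^l=h^l+G^l\alpha^l$ satisfy $s_i^l\ge0$ and $\alpha_i^ls_i^l=0$ on cluster $l$. In one *step*, every node $i$ of cluster $l$ moves if

$$s_i^{\bar l}>s_i^l\qquad\text{and}\qquad s_i^{\bar l}-s_0^{\bar l}>s_i^l-s_0^l.\tag{2}$$

It stays if either inequality is strictly reversed, and may do either otherwise. A step is *productive* if some node with a positive multiplier moves. The steps are unchanged if we scale $(h^1,h^2)$ or $G^l$ by a positive constant, or add the same constant to $h_0^1$ and $h_0^2$.

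The *field* of node $i$ in cluster $l$ is $r_i^l=h_i^l+\sum_j(G_{ij}^l-1_{i=j})\alpha_j^l$. Thus

$$(\alpha_i^l,s_i^l)=\big((-r_i^l)_+,(r_i^l)_+\big)\ \text{ if $i$ is in cluster $l$},\qquad(\alpha_i^l,s_i^l)=(0,r_i^l)\ \text{ otherwise}.\tag{3}$$

If the absolute row sums of $G^l-I$ are at most $1/2$, then $\max_i\alpha_i^l\le2\max_{i\ge1}|h_i^l|$.

We specify networks by writing fields as affine functions of multipliers, with $G_{ii}^l=1$. By symmetry, a term $a\alpha_j^l$ in $r_i^l$, for $i\ge1$, also puts a *reaction* $a\alpha_i^l$ in $r_j^l$. All other entries are zero. Each node $i\ge1$ has a designated *home* cluster, and is *away* when it is in the other one.

**From samples to networks.** Divide the positive samples into *mobile* samples $y_1,\dots,y_N$ and *fixed* samples with given clusters. Put $y_0=0$. Let $A_l$ be an affinely independent set consisting of the fixed samples of cluster $l$ and some negative samples. Let $f_*^l$ be the affine function of least $\|\beta\|$ that equals the labels $\pm1$ on $A_l$. For $l=1,2$, let $g_i^l$ be $y_i$ minus its orthogonal projection on the affine hull of $A_l$, and set

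$$h_i^l=f_*^l(y_i)-1,\qquad G_{ij}^l=g_i^l\cdot g_j^l.\tag{4}$$

Given an assignment of the mobile samples, define $f^l(x)=f_*^l(x)+\sum_i\alpha_i^l\,g_i^l\cdot(x-z)$ with any $z\in A_l$. For $l\ge3$ put $f^l=f_*^l$ and $\alpha^l=0$. The normal of $f^l$ has the form $\beta^l=\sum_{x\in A_l}c_xx+\sum_i\alpha_i^ly_i$, with coefficients summing to zero.

**Lemma 3.1** *Suppose (4) is a network and the following hold for every assignment of the mobile samples.*

*(a) Each $c_x$ is nonzero and has the sign of the label of $x$. All coefficients have absolute value below $\min(\lambda^+,\lambda^-)$, and $\|\beta^l\|_1\le T^l$. Negative samples have score at most $-1$.*

*(b) Fixed samples have score below $1$ outside their own cluster. Mobile samples have smaller score and projection in clusters $l\ge3$ than in clusters 1 and 2.*

*Then iterations of ACC are steps of the network, and every productive step strictly decreases $\sum_lO^l$.*

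*Proof.* We have $f^l(y_i)=1+s_i^l$ for $l=1,2$, so (a) gives the Karush–Kuhn–Tucker conditions for (1). The normal is unique by strict convexity, and complementary slackness on $A_l$ fixes the offset. By (b), only mobile samples move, and they follow (2).

A moving sample has score at least 1 in its new cluster. The old classifiers therefore still have zero loss, and no $O^l$ increases. If a node with $\alpha_i^l>0$ leaves, then $\beta^l$ changes, because $g_1^l,\dots,g_N^l$ are linearly independent. By uniqueness, $O^l$ strictly decreases. ∎

## 4 Perturbed data and a random start

**Theorem 4.1** *There are constants $c,C>0$ such that, for all large $n$, some set of at most $n$ labeled samples in the unit ball of $\mathbb R^D$, $D\le n$, has the following property. Move every sample arbitrarily by at most $n^{-C}$. Run ACC with $L=2$ and any $\lambda^\pm,T^l\ge n^3$ from a uniformly random assignment. With probability at least $1/8$, it performs at least*

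$$n^{\,c\log n/\log\log n}$$

*iterations.*

Thm. 4.1 covers Gaussian noise of standard deviation $n^{-C-1}$, which stays within the allowed radius with high probability. Hence no bound polynomial in the input size and the inverse noise level is possible, even for a random start. The theorem also covers rounding the data to $O(\log n)$ bits. Any other positive values of $\lambda^\pm,T^l$ can be accommodated by scaling up the data.

In this section $O^*(x)$ denotes a quantity of absolute value at most $n^{O(1)}x$. Let $u=n^{-C_0}$. The hidden exponents will not depend on $C_0$, and we take $C_0$ so large that every $O^*(u)$ below is $o(1/n)$. Put

$$\rho=u^2,\quad A=u^4,\quad\tau=u^{14},\quad\theta=u^{15},\quad\nu=u^{18},\quad\sigma=u^{19},$$

and let $\delta_k=4\theta\,2^{-k}$ and $b=\lceil\log_2(4\theta/\nu)\rceil=O(\log n)$.

A *timer* is a network with at most $n$ nodes, including two *terminals* $z^1,z^2$ with homes $1,2$, such that

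$$G_{ii}^l=1,\qquad|G_{ij}^l|\le10u\ \ (i\ne j),\qquad|h_i^l|\le1,\qquad|h_0^l|,\,|G_{0j}^l|\le50\theta.$$

A *$\gamma$-copy* is a network whose entries differ from those of the timer by at most $\gamma\theta$ in $h$ and $\gamma\sigma$ in $G$. The timer *lasts $T$ steps with tolerance $\gamma$* if every execution of every $\gamma$-copy, started with all nodes at home, has the following form for some $T'\ge T$:

- The first $T'$ steps are productive.
- At the start of each of them, both terminals are at home with multiplier at least $3/4$.
- Both terminals leave in step $T'$.

The next lemma multiplies the duration at almost no cost in tolerance.

**Lemma 4.2** *Let $M$ be a timer on nodes $0,\dots,N$ that lasts $T$ steps with tolerance $\gamma+1/n\le1$. If $R\ge1$ and $14bN+4R<n$, there is a timer $M'$ with at most $14bN+4R$ nonzero nodes that lasts $RT$ steps with tolerance $\gamma$.*

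*Proof.* Let $(h,G)$ be the entries of $M$. We add a controller that goes through a list of *stages*. First come the tests $(1,k)$ for $k=1,\dots,b$, then the tests $(2,k)$, and then the tests $(0,k)$. Each test has three stages. After the tests come $R$ pairs of stages, each a *reset* followed by a *wait*.

**Construction.** The stages of a test add the following temporary *pulses* to the fields of $M$.

| Stage | Test $(l,k)$, $l=1,2$ | Test $(0,k)$ |
|---|---|---|
| gather | $+A$ to all $i\ge1$ in cluster $\bar l$ | as in test $(1,k)$ |
| compare | $-A$ to all $i\ge1$ and $+20\theta$ to node $0$, in cluster $\bar l$ | $+20\nu$ in cluster 1 and $+10\nu$ in cluster 2, to all $i\ge1$ |
| read | $-A$ to all $i\ge1$ in cluster $\bar l$ | as in test $(1,k)$ |

There are three kinds of new nodes.

*Clocks.* Stage $t$ has clocks $c_t^1,c_t^2$ with homes $1,2$. Put $\omega_t^l=\alpha^l(c_t^l)-\alpha^l(c_{t-1}^l)$, omitting the second term when $t=1$. The clocks of the last stage $t_*$ are the terminals of $M'$.

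*Adjusters.* The read stage of test $(l,k)$, $l=1,2$, has one adjuster $a$ for each $i\ge1$. It has home $l$, watches node $i$, targets node $i$, and has increment $\Delta_a=\delta_k$. The read stage of test $(0,k)$ has one adjuster. It has home 1, watches node 1, targets node 0, and has increment $-\delta_k$.

A clock or adjuster of stage $t$ with home $l$ has home field $-1$ and away field $\psi-u^{11}(1-\omega_t^{\bar l})$, where

$$\psi=\begin{cases}\tau(2\alpha_i^{\bar l}/A-1)&\text{for an adjuster watching }i,\\ \tau(1-2\alpha^{\bar l}(z^{\bar l})/\rho)&\text{for a clock of a wait stage},\\ u^{11}/2&\text{for any other clock}.\end{cases}$$

We say that it *fires* when it leaves home.

*Resetters.* Node $q^l$ has home $l$, away field $-1$, and home field $u\big(1-2\sum_{t\text{ reset}}\omega_t^l\big)$.

Let $\mathcal A_i^l$ be the set of adjusters with home $l$ and target $i$. Define $X_i^l(t)$ as the pulse of stage $t$, minus the increments of the members of $\mathcal A_i^l$ from earlier stages, plus $\rho h_i^l$ if the tests are over. Node $i\ge0$ of $M$ receives the field

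$$\sum_{j\in M,\,j\ne i}G_{ij}^l\alpha_j^l+X_i^l(t_*)+\sum_{t<t_*}\big(X_i^l(t)-X_i^l(t+1)\big)\alpha^l(c_t^l)+\sum_{a\in\mathcal A_i^l}2\Delta_a(1-\alpha_a^l)+10u\,\alpha^l(q^l)\,1_{\text{home of }i\text{ is }l}.\tag{5}$$

This defines a timer with $N+(2N+1)b+2(9b+2R)+2\le14bN+4R$ nonzero nodes.

Let the *correction* $x_i^l$ be the sum of $\pm\Delta_a$ over the members of $\mathcal A_i^l$ from earlier stages, with the plus sign for those that fired. If all unfired nodes had multiplier exactly 1, the three middle terms of (5) would total $x_i^l$ plus the pulse during the tests, and $x_i^l+\rho h_i^l$ afterwards.

**The controller keeps time.** Fix a $\gamma$-copy $(\tilde h,\tilde G)$ of $M'=(h',G')$. Say that it is *in stage $t$* if the resetters are at home, exactly the clocks of earlier stages have fired, and no adjuster of stage $t$ or later has fired. The estimates below hold wherever the nodes of $M$ are, and also when they are omitted from the clusters.

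All multipliers are at most 3. So the perturbation changes each field by at most $\gamma\theta+O^*(\sigma)$, and $s_0^l=O^*(\theta)$. Applying (3) repeatedly gives the following facts, in order.

1. Clocks and adjusters have home field $-1+O^*(u)$. Unfired ones have multiplier $1+O^*(u)$, and fired ones never return. Hence $\omega_{t'}^l=1_{t'=t}+O^*(u)$.
2. The field of a node of $M$, apart from the first sum in (5), is at least $-1.1\rho$. Hence the multipliers of $M$ are at most $2\rho$.
3. A resetter has home field $-u+O^*(u^2)$ in a reset stage and $u+O^*(u^2)$ otherwise. Its multiplier is accordingly $u+O^*(u^2)$ or exactly zero. It never moves.
4. Clocks and adjusters of other stages have away field $-u^{11}(1+O^*(u))$ or $-u^{11}(\frac12+O^*(u))$. They do not fire now. Those that fired earlier have positive multipliers $O(u^{11})$.
5. Outside reset stages, unfired clocks and adjusters have multiplier $1+O^*(u^4)$. So an adjuster or wait clock of stage $t$ has away field $\psi+O^*(u\tau)$. Any other clock of stage $t$ has away field $u^{11}(\frac12+O^*(u))$.

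Since $s_0^l=O^*(u\tau)$, an away field of at least $\tau/2$ makes a node fire. Each stage other than a wait therefore lasts one step, and that step is productive.

**The tests cancel the perturbation.** During a test, (5) and fact 5 show that the multipliers of $M$ are at most $2A$, and that its fields equal the pulses up to $O^*(uA)$. A gather stage thus sends all of $M$ to the pulsed cluster. In a read stage, a watched node has multiplier $A(1+O^*(u))$ in that cluster if it stayed during the comparison, and zero otherwise. So an adjuster fires exactly when its watched node stayed.

We need a sharper estimate in a cluster $l$ where all multipliers of $M$ vanish. There, each unfired clock or adjuster $a$ has multiplier $-\tilde h_a^l+O^*(\sigma)$. For the last clock of the tests, write $-\tilde h_a^l=1+\epsilon^l$, so that $|\epsilon^l|\le\gamma\theta$. Its coefficient in (5) is $-\rho h_i^l+O(A)$. All other clock and adjuster coefficients are $O(A)$, and $A\theta=\sigma$. Reactions from fired nodes total $O^*(u^{21})$. Therefore

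$$r_i^l=\text{pulse}+x_i^l+e_i^l+O^*(\sigma),\qquad e_i^l=\tilde h_i^l-h_i'^{\,l}-\rho h_i^l\epsilon^l.\tag{6}$$

The errors $e_i^l$ do not change with time, and $|e_i^l|\le2\theta$. For node $0$, (6) holds throughout the tests in both clusters, because its coefficients are $O(\theta)$.

Consider the comparison in test $(l,k)$, $l=1,2$. All of $M$ is in cluster $\bar l$ with slack zero, so (6) applies in cluster $l$. The pulse $20\theta$ makes the second inequality in (2) true for a move to $l$. Hence node $i$ moves if $x_i^l+e_i^l>\nu$, and stays if $x_i^l+e_i^l<-\nu$. Its correction then changes by $-\delta_k$ or $+\delta_k$, respectively. In the remaining case it changes by one of these amounts. By induction, $|x_i^l+e_i^l|\le\delta_k+\nu$ after test $(l,k)$. At the end,

$$|x_i^l+e_i^l|\le2\nu\qquad(i\ge1,\ l=1,2).\tag{7}$$

Now consider the comparison in test $(0,k)$. With the nodes of $M$ omitted, (6) and (7) put their fields in $[17\nu,23\nu]$ in cluster 1 and in $[7\nu,13\nu]$ in cluster 2. These are positive, so by uniqueness the same solution holds with the nodes present.

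Put $y=e_0^1+x_0^1-e_0^2$, which is initially at most $4\theta$ in absolute value. By (2), node 1 stays in cluster 2 if $y>17\nu$, and moves if $y<-17\nu$. The same induction ends with

$$|y|\le18\nu.\tag{8}$$

**The controller runs $M$ a total of $R$ times.** In a reset stage, each node of $M$ has home field at least $8\rho$ and away field at most $2\rho$. All of them go home.

In the following wait stage the resetters have multiplier zero. Let $U$ be the set of clocks and adjusters currently in cluster $l$. They have slack zero by facts 1 and 4. Eliminating their multipliers shows that the nodes of $M$ follow exactly the network

$$\hat G=\tilde G_{MM}-\tilde G_{MU}\tilde G_{UU}^{-1}\tilde G_{UM},\qquad\hat h=\tilde h_M-\tilde G_{MU}\tilde G_{UU}^{-1}\tilde h_U,$$

where we suppress $l$. All clocks of the tests have left home, and $X(t)$ is now constant. The entries of $\tilde G_{MU}$ are therefore $O(\tau/A)=O(u^{10})$. It follows that $\hat G$ is within $\gamma\sigma+O^*(u\sigma)$ of $G$.

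The vector $\hat h$ consists of the fields obtained by omitting $M$. As in (6),

$$\hat h_i^l=\rho h_i^l+(x_i^l+e_i^l)+\rho h_i^l\epsilon^l+O^*(\sigma).$$

Subtract $e_0^2$ from both $\hat h_0^1$ and $\hat h_0^2$. By (7) and (8), $\hat h/\rho$ is then within $\gamma\theta+19u\theta$ of $h$.

So the nodes of $M$ execute a $(\gamma+1/n)$-copy of $M$, with multipliers scaled by $\rho$. For $T'\ge T$ productive steps, the wait clocks have $\psi\le-\tau/2$ and do not fire. Then both terminals of $M$ have left, so $\psi=\tau$ and both clocks fire. This happens $R$ times. Fact 1 gives the required multipliers for the terminals of $M'$. ∎

*Proof of Thm. 4.1.* Two uncoupled terminals with home field $-1$ and away field $1$ last one step with tolerance 1. Apply Lemma 4.2 $K=\lfloor\log n/(4\log(14b))\rfloor$ times with $R=\lfloor\sqrt n\rfloor$. The resulting timer has $O(n^{3/4})$ nodes and lasts $R^K=n^{\Omega(\log n/\log\log n)}$ steps with tolerance $1/2$.

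**Random start.** Multiply the timer's vectors $h^l$ by $\rho$. For each $l$, add a *starter* with home $l$, home field $-1$ and away field $1$. Add $10\rho$ times its multiplier to the home field of every timer node with home $l$. Call this network $(h,G)$, with nodes $0,\dots,N$.

Consider any network within $\rho\sigma/2$ of it, and any assignment with both starters at home. The first step sends the timer home and the starters away, where they remain with multiplier zero. That step and the next $R^K$ steps are productive.

**The samples.** Extend $G^l$ symmetrically to node 0, with $G_{00}^l=1$. Since $G^l\succeq I/2$, there are $p_i^l\in\mathbb R^{N+1}$ with $2p_i^l\cdot p_j^l=4(N+1)G_{ij}^l-1$. Put $d=2N+3$ and $\kappa=u^{22}$, and define

$$b_i^l=\big(p_i^l,\,-p_i^l,\,-1-\kappa h_i^{\bar l}/2\big)\in\mathbb R^d,\qquad y_i=(0,b_i^1,b_i^2)\in\mathbb R\times\mathbb R^d\times\mathbb R^d.$$

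Let $a_1=(1,0,0)$ and $a_2=-a_1$, and let $e_1^l,\dots,e_d^l$ now denote the unit vectors of block $l$. The positive samples are $a_1,a_2,y_1,\dots,y_N$. The negative samples are $0$ and all points $a_l+e_j^{\bar l}$.

Take $A_l=\{a_l,\,0,\,a_l+e_1^{\bar l},\dots,a_l+e_d^{\bar l}\}$. Then

$$f_*^l(x)=-1+2a_l\cdot x-2\sum_je_j^{\bar l}\cdot x .$$

Its coefficients are $2d+2$ on $a_l$ and $-2$ on the other members of $A_l$. The remaining negative samples and $a_{\bar l}$ have score $-3$. Moreover $f_*^l(y_i)=1+\kappa h_i^l$, and $g_i^l$ is block $l$ of $y_i$. So the network (4) is $\big(\kappa h,\ 4(N+1)G+O(\kappa)\big)$.

Translate everything so that $y_0$ is the origin. This preserves scores, because the offset in (1) is free. Now perturb each sample by at most $\kappa^2$. The difference vectors $a_l$ and $a_l+e_j^{\bar l}$ form a matrix with singular values between $n^{-O(1)}$ and $n^{O(1)}$. Hence $f_*^l$, its coefficients and the vectors $g_i^l$ change by $O^*(\kappa^2)$.

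After rescaling, the perturbed network is within $O^*(\kappa)<\rho\sigma/2$ of $(h,G)$. Its unscaled multipliers are $O^*(\kappa)$, so Lemma 3.1 applies whenever $\lambda^\pm,T^l\ge n$. Dividing the data by $n$ puts them in the unit ball, multiplies normals by $n$, and multiplies coefficients by $n^2$.

With probability $1/2$, the samples $a_1,a_2$ start in different clusters, which we name accordingly. With a further probability $1/4$, both starters are at home. ∎

## 5 Random data and a chosen start

**Theorem 5.1** *For every $\gamma\in(0,1/2)$ there is $c>0$ with the following property. Fix $L\ge3$ and let $n^{1+\gamma}\le D\le n^{2-\gamma}$. Draw $n$ positive and $n$ negative samples independently, the $j$th from $\mathcal N(\mu_j,I_D)$, where the means are arbitrary subject to $\|\mu_j\|\le n^c$. Let $\lambda^\pm\ge3/D$ and $T^l\ge2\sqrt n$. With probability $1-o(1)$, there is an initial assignment from which ACC performs at least $2^{n^c}$ iterations.*

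Thm. 5.1 includes pure noise. By conditioning on cluster memberships, it also includes the model of [1] with spherical Gaussian clusters whose sparse means are as much as $n^c$ standard deviations apart.

We reuse the letters of Sec. 4 with new meanings. Put $m=4\lceil n^c\rceil$, $\eta=2^{-m^2}$, $\tau=\eta^{m/2+1}$ and $\epsilon=\tau\eta\ge2^{-m^3}$. We first give the network to be embedded.

**Lemma 5.2** *For large $m$, there is a network on nodes $0,\dots,m$ in which all entries of $h^l$ and $G^l-I$ are $O(\eta)$, those of node $0$ vanish, and the following holds. Every network within $\epsilon$ of it, entrywise, makes $2(2^{m/4}-1)$ consecutive productive steps from the home assignment.*

*Proof.* Take nodes $(i,l)$ with home $l$, for $1\le i\le m/2$. In cluster $l$, write the multipliers of $(i,l)$ and $(i,\bar l)$ as $\eta^ia_i$ and $\tau b_i$. Give these nodes the fields $-\eta^ip_i$ and $\tau q_i$, where

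$$p_i=1-2\sum_{k:\,2k<i}(a_{2k-1}-a_{2k}),\qquad q_i=1-2\sum_{j>i}a_j.$$

Let $Q=\max_i(1,a_i,b_i)$. Reactions and perturbations change $p_i$ and $q_i$ by $O(m\eta Q)$. By (3) and induction on $i$, $Q\le3^m(1+O(m\eta Q))$, so $Q=O(3^m)$. A second induction shows that, up to $o(1)$, all quantities agree with the exact recursion $a_i=1_{(i,l)\text{ at home}}\,(p_i)_+$. The slacks of node 0 are $o(\tau)$.

Suppose the nodes with home 1 and those with home 2 are in the same state, and each pair $\{2k-1,2k\}$ is entirely at home or entirely away. Then all $p_i=1$. Let $k$ be the last pair at home. In the next step only node $2k$ moves, in both families. After that $p_i=-1$ for $i>2k$, so node $2k-1$ leaves and all later pairs return home. These two productive steps decrement a binary counter with $m/4$ digits. ∎

We also need a small-ball estimate for nearly linear functions.

**Lemma 5.3** *Let $g$ be a standard Gaussian vector. Let $\Pi$ be a linear map into $\mathbb R^M$ with $\|\Pi\Pi^\top-I\|\le1/(10M)$, and let $R$ be a $1/(10M)$-Lipschitz map into $\mathbb R^M$. For $\varrho\le1$, let $p$ be $(2\pi)^{-M/2}$ times the volume of a ball of radius $\varrho$. Then $\Pr(\|\Pi g+R(g)\|\le\varrho)=O(p)$. If $\Pr(\|R(g)\|\le1)\ge1/2$, this probability is also $\Omega(p)$. The constants are absolute.*

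*Proof.* Rotate so that $\Pi g=(\Pi\Pi^\top)^{1/2}g_1$, where $g=(g_1,g_2)$. For fixed $g_2$, the map $g_1\mapsto\Pi g+R(g)$ is the identity plus a $1/(5M)$-Lipschitz map. It is a bijection that changes volumes by a bounded factor, which gives the upper bound.

Under the last hypothesis, $\|R(g)\|\le1$ and $\|g_1\|\le2\sqrt M$ hold together with probability at least $1/4$. Then $\|R(0,g_2)\|\le2$. For such $g_2$ the preimage of the ball lies in $\|g_1\|\le4$, where the Gaussian density is at least $e^{-8}(2\pi)^{-M/2}$. ∎

*Proof of Thm. 5.1.* Put $\delta=D^{-1/2}$, $\omega=\sqrt{n/D}$ and $\zeta=n^{-\gamma/4}$. Now $O^*(x)$ means at most $m^{O(1)}x$ in absolute value, with an absolute exponent. Choose $c$ so small that every $O^*(\zeta)$ below is $o(m^{-10})$. Note that $\omega$ and $\sqrt D/n$ are at most $\zeta^2$.

Multiply the samples by $\delta$. We use two standard Gaussian estimates [13].

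- **(F1)** The Gram matrix of all samples is $I+O^*(\omega)$ in operator norm.
- **(F2)** If a vector $a$ and an orthogonal projector $P$ are independent of the sample $x$, then $a\cdot x=O^*(\delta\|a\|)$ and $\|Px\|^2=\operatorname{rank}(P)/D+O^*(\delta)$.

Each fails with probability $e^{-\Omega(m)}$, and we use polynomially many instances.

Let $y_1,\dots,y_m$ be the first positive samples. Among the others, reserve a *list* of $\lfloor n/(2L)\rfloor$ samples for each $l\ne3$, and two *pools* of size $O^*(\sqrt D)$. The fixed samples are assigned as follows.

- Cluster $l\in\{1,2\}$ gets an initial segment of its list and a set $S_l$ of $n_1=O^*(\sqrt D)$ samples from its pool.
- Cluster $l\ge4$ gets its whole list.
- Cluster 3 gets the rest.

Steps 1–4 construct cluster $l\in\{1,2\}$, and suppress the index $l$.

**Step 1: the quantities to be tuned.** Consider a set of $t$ samples consisting of all negatives and some fixed positives. Let $P$ project onto the orthogonal complement of its span. Let $v,w$ lie in the span, with $(v\cdot x,w\cdot x)=(1,0)$ on its positives and $(0,1)$ on its negatives. Put

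$$\kappa=\frac1{4L},\qquad d_t=1-\frac tD,\qquad\Phi=(v+w)\cdot\big((1-\kappa)v-\kappa w\big).$$

Adding a positive sample $x$ changes these objects by

$$P\to P-\frac{Px(Px)^\top}{\|Px\|^2},\qquad v\to v+\frac{(1-v\cdot x)Px}{\|Px\|^2},\qquad w\to w-\frac{(w\cdot x)Px}{\|Px\|^2}.\tag{9}$$

Start with the negatives, and add samples from the list until $\Phi+(1-\kappa)\sum_{t\le t'<t+n_1}d_{t'}^{-1}$ first becomes nonnegative. By (F1), this quantity equals $(1-\kappa)(t-n)-\kappa n+O^*(\zeta n)$. By (9) and (F2), its increments are at most 2. So we stop at a set $F$ with $\kappa n/(1-\kappa)+O^*(\zeta n)$ positives, and the quantity is then at most 2. Put $t_1=|F|+n_1$.

For extensions of $F$, define a vector $Z\in\mathbb R^M$, $M\le m^2$, with coordinates ($1\le i\le j\le m$)

$$Z_*=-\frac1\omega\Big(\Phi+(1-\kappa)\sum_{t\le t'<t_1}d_{t'}^{-1}\Big),\qquad Z_i=\sqrt D\,(v\cdot y_i-1),$$

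$$Z_{0i}=-\frac D{\sqrt n}\,w\cdot y_i,\qquad Z_{ij}=D\,(d_t1_{i=j}-y_i\cdot Py_j).$$

By (F2) and the stopping rule, $\|Z(F)\|=O^*(\sqrt D)$, with an exponent independent of $n_1$.

The least-norm affine interpolant of the set has offset $2\kappa'-1$ and normal $2((1-\kappa')v-\kappa'w)$, where $\kappa'=\kappa+\Phi/\|v+w\|^2$. Writing $\vartheta_i=(v+w)\cdot y_i-1$, the network (4) becomes

$$h_i=2(1-\kappa')\vartheta_i-2w\cdot y_i,\qquad G_{ij}=y_i\cdot Py_j+\vartheta_i\vartheta_j/\|v+w\|^2.\tag{10}$$

Let $(h^\circ,G^\circ)$ be the network of Lemma 5.2. Let $Z^\circ$ be the value of $Z$ at $t=t_1$ prescribed by

$$\Phi=0,\qquad v\cdot y_i=1+h_i^\circ/2,\qquad w\cdot y_i=-h_i^\circ/2,\qquad y_i\cdot Py_j=d_{t_1}G_{ij}^\circ.$$

Then $\|Z^\circ\|\le1$. Suppose $\|Z-Z^\circ\|\le\epsilon/100$ in both clusters. Divide $G$ by $d_{t_1}$ and add the common constant $2(1-\kappa)$ to $h_0$. By (10), the resulting network is within $\epsilon$ of $(h^\circ,G^\circ)$.

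**Step 2: the effect of one sample.** Let $v_F,w_F$ be the vectors at $F$, and let $E$ be the span of $v_F,w_F,y_1,\dots,y_m$. Let $e_0$ and $e_*$ be the unit vectors along $w_F$ and $2(1-\kappa)v_F+(1-2\kappa)w_F$. By (F1), both of these vectors have norm $\sqrt n(1+O^*(\zeta))$. Gram–Schmidt gives orthonormal $e_1,\dots,e_m\in E$, orthogonal to $v_F$ and $w_F$, with $\|e_i-y_i\|=O^*(\delta)$. By (F1) and (F2), every mean $\mu_j$ has projection $O^*(\omega)$ on $E$.

For a pool sample, let $\xi$ be the projection of its unscaled noise on $E$, and put $\xi_i=e_i\cdot\xi$. Given $E$, these vectors are independent standard Gaussians, and we may assume all have $\|\xi\|^2=O(m)$.

For every extension of $F$ within the pool, (F1) gives $\|Py_i-y_i\|=O^*(\omega)$ and $\|v-v_F\|+\|w-w_F\|=O^*(\zeta\sqrt n)$. So a fresh sample $x$ satisfies

$$\begin{gathered}Py_i\cdot x=\delta(\xi_i+O^*(\zeta)),\qquad w\cdot x=\omega(\xi_0+O^*(\zeta)),\qquad\|Px\|^2=d_t+O^*(\delta),\\ \big(2(1-\kappa)v+(1-2\kappa)w\big)\cdot x=\omega(\xi_*+O^*(\zeta)).\end{gathered}\tag{11}$$

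By (9), adding it increases $\Phi$ by $(1-v\cdot x-w\cdot x)\big((1-\kappa)(1-v\cdot x)+\kappa\,w\cdot x\big)/\|Px\|^2$. Substituting (11) here and in (9) shows that $Z$ increases by

$$\varphi(\xi)+O^*(\zeta),\qquad\varphi(\xi)=\big(\xi_*,\ \xi_i,\ \xi_0\xi_i,\ \xi_i\xi_j-1_{i=j}\big).\tag{12}$$

**Step 3: coarse tuning.** For a unit vector $a$, the polynomial $a\cdot\varphi(\xi)$ has mean zero, variance in $[1,2]$ and bounded fourth moment. It is therefore at most $-c_0$ with probability at least $c_0$, for an absolute $c_0>0$. Halfspaces in $\mathbb R^M$ have VC dimension $M+1$. By uniform convergence [13], with probability $1-e^{-\Omega(m)}$ a *batch* of $m^5$ samples contains such a sample for every $a$.

Take fresh batches in turn, and from each choose a sample with $Z\cdot\varphi\le-c_0\|Z\|$. Then $\|Z\|^2$ changes by at most $-c_0\|Z\|+O(m^2)$. So $\|Z\|$ drops by a constant per step until it is $O(m^2)$, and then remains $O(m^2)$. After a predetermined number $O^*(\sqrt D)$ of steps, we have a set $F'$ with $\|Z(F')\|\le m^3$.

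**Step 4: fine tuning.** This step uses $O^*(1)$ fresh samples. They satisfy (11) at $F'$, and distinct ones satisfy $x\cdot Px'=O^*(\delta)$. By (9), adding one of them changes $v\cdot x'$, $w\cdot x'$, $Py_i\cdot x'$ and $x'\cdot Px''$, for the others, by $O^*(\delta)$, $O^*(\omega\delta)$, $O^*(\delta^2)$ and $O^*(\delta^2)$. Hence, simultaneously for all subsets $W$ of these samples,

$$Z(F'\cup W)=Z(F')+\sum_W\varphi(\xi)+\mathrm{err}_W,\qquad\mathrm{err}_W=O^*(\zeta).\tag{13}$$

With the components orthogonal to $E$ held fixed, $\mathrm{err}_W$ is a rational function of the vectors $\xi$. The same estimates hold if these vectors are shifted by complex vectors of norm $O^*(1)$, with inner products extended bilinearly. Cauchy's estimate then shows that $\mathrm{err}_W$ has derivative $O^*(\zeta)$ on the region $\|\xi\|\le2m$.

Put $k=m^{16}$ and $b=m^{-4}$. Take $k$ groups of $km$ samples each, and $m^{18}$ further batches. For each sample in a group, write $\xi=\xi^\circ+bg$, with independent $\xi^\circ\sim\mathcal N(0,(1-b^2)I)$ and $g\sim\mathcal N(0,I)$. Condition on everything except the vectors $g$. With probability $1-o(1)$, we have $\|\xi^\circ\|^2=O(m)$ throughout, and the preceding estimates hold for all values $\|g\|\le m$.

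A *selection* $W$ contains one sample from each group. Call it *good* if $\sum_W(1,\xi^\circ)(1,\xi^\circ)^\top\succeq kI/4$. Each selection is good with probability $1-o(1)$, so by Markov's inequality we may assume at least half are good.

For each good $W$, the greedy rule of Step 3 picks a set $C(W)$, with one sample from each further batch, such that

$$\Big\|Z(F')+\sum_W\mathbb E_g\varphi(\xi)+\sum_{C(W)}\varphi(\xi)\Big\|\le m^3.$$

There are enough batches, because the starting norm is $O(mk)$. The set $C(W)$ does not depend on the vectors $g$. This fixes $n_1$ as the number of coarse steps plus $k+m^{18}$.

Let $\varphi_2$ be $\varphi$ with its linear coordinates replaced by zero. Then

$$\sum_W\big(\varphi(\xi)-\mathbb E_g\varphi(\xi)\big)=Jg_W+b^2\sum_W\varphi_2(g),$$

where $J$ has blocks $b\,\varphi'(\xi^\circ)$, each of squared norm $O(b^2m)$. For unit $a$, the gradient of $a\cdot\varphi$ has the form $a'+H\xi$ with $\|a'\|^2+\|H\|_F^2\ge1$. Goodness therefore gives $\frac14m^8I\preceq\Sigma\preceq O(m^9)I$, where $\Sigma=JJ^\top$. Write

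$$\Sigma^{-1/2}\big(Z(F'\cup W\cup C(W))-Z^\circ\big)=\Pi g_W+R(g_W),\qquad\Pi=\Sigma^{-1/2}J.$$

Inside $R$, replace each $g$ by its nearest point in the ball of radius $m$. With probability $1-o(1)$ this changes nothing, for all $W$ at once. The modified $R$ has Lipschitz constant $O(bm)+O^*(\zeta)=O(m^{-3})$. Since $\mathbb E\|\sum_W\varphi_2(g)\|^2\le2kM$, we also have $\|R\|=O(1/m)$ with probability at least $1/2$.

Let $H_W$ be the event $\|\Pi g_W+R(g_W)\|\le\epsilon m^{-6}$. Lemma 5.3 gives $\Pr(H_W)=\Theta(p)$, with $p\ge e^{-m^6}$. Disjoint selections give independent events.

If $W$ and $W'$ share at most $m^{12}$ samples, condition on $g_{W'}$. Deleting the shared blocks changes $\Pi\Pi^\top$ by $O(m^{13}/k)=O(m^{-3})$. Lemma 5.3 then gives $\Pr(H_W\cap H_{W'})=O(p^2)$.

The fraction of pairs of good selections sharing at least $j$ samples is at most $4m^{-j}$. So the number $Y$ of events $H_W$ that occur satisfies

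$$\frac{\operatorname{Var}Y}{(\mathbb EY)^2}=O\big(m^{-1}+p^{-2}m^{-m^{12}}\big)=o(1).$$

With probability $1-o(1)$ some $H_W$ occurs, and then $\|Z-Z^\circ\|\le\epsilon/100$.

**Step 5: the hypotheses of Lemma 3.1.** Let $A_l$ consist of all negatives and the fixed samples of cluster $l$. Write $A_l=F_l\cup S_l$, where $S_l$ is its part in the pools. Each $F_l$ belongs to a predetermined family of at most $n^2$ sets, so we may apply (F2) as if it were fixed. We first show that every non-mobile sample $x$ satisfies

$$\sum_{x'\in S_l\setminus\{x\}}x\cdot x'=O^*(\zeta).\tag{14}$$

Take $l=1,2$. The samples of Step 4, and the batch containing $x$ if there is one, contribute $O^*(\delta)$. Split each other $x'$ into its mean, its noise in $E$, and its noise orthogonal to $E$. The first part contributes $O^*(\delta^2)$. The second contributes $O^*(\delta/\sqrt n)$, because $x$ has projection $O^*(n^{-1/2})$ on $E$.

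The choice in Step 3 does not inspect the third part. Given $x$ and the past, that part contributes a centered Gaussian of variance $O(\delta^2)$. These contributions form a martingale with sum $O^*(\delta\sqrt{n_1})$. This proves (14) for $l=1,2$. For $l=3$, subtract from the sum over both pools, which (F2) bounds. For $l\ge4$ the sum is empty.

Fix any cluster and drop its index. Let $a$ be $v$ or $w$, with prescribed values $\chi_x\in\{0,1\}$ on $A=F\cup S$, and let $\chi_+$ be their common value on positives. Write $a=\sum_{x\in A}a_xx$. We claim that

$$a_x=\chi_x+o(1)\quad(x\in A),\qquad a\cdot x=\chi_+\sum_{x'\in S}x\cdot x'+o(1)\quad(x\notin A).\tag{15}$$

For the interpolant $a_F$ on $F$, (F2) gives $a_F\cdot x=O^*(\omega)$ when $x\notin F$. Its coefficient at $x\in F$ is $(\chi_x-a_{F\setminus x}\cdot x)/\|P_{F\setminus x}x\|^2=\chi_x+O^*(\omega)$.

Next, $a=a_F+\sum_Sa_{x'}P_Fx'$. The vectors $P_Fx'$ have Gram matrix $I+O^*(\omega)$, so $\sum_S|a_{x'}-\chi_+|=O^*(\omega|S|)$. Put $\hat x=P_Fx$ for $x\notin F$, and $\hat x=P_{F\setminus x}x/\|P_{F\setminus x}x\|^2$ for $x\in F$. The vector $\hat x-x$ has norm $O^*(\omega)$ and is independent of every other pool sample. Since $|S|\delta=O^*(1)$,

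$$\sum_{x'\in S\setminus\{x\}}a_{x'}\,\hat x\cdot x'=\chi_+\sum_{x'\in S\setminus\{x\}}x\cdot x'+O^*(\omega).$$

For $x\notin A$, the left side is $(a-a_F)\cdot x$. For $x\in F$, it is the coefficient of $x$ in $a_F$ minus $a_x$. For $x\in S$, it is $\chi_+-a_F\cdot x-a_x\|P_Fx\|^2$. Together with (14), this proves (15).

By (F1), every cluster has $1/(5L)\le\kappa'\le1/2+o(1)$ and $\|\beta\|^2\le(2+o(1))n$. By (15), the coefficients of $\beta$ are $2(1-\kappa')+o(1)$ on positives and $-2\kappa'+o(1)$ on negatives. Fixed samples of other clusters have score $2\kappa'-1+o(1)\le o(1)$.

For $l=1,2$, the tuning and (15) give $\sum_{x'\in S_l}y_i\cdot x'=1+o(1)$. The sum over $S_3$ is therefore $-2+o(1)$. So mobile samples have score and projection at most $o(1)$ in clusters $l\ge3$. In clusters 1 and 2, these are $1+o(1)$ and $2(1-\kappa)+o(1)$.

The network multipliers are $O(\eta)$, which is too small to affect these estimates. Undoing the scaling divides all coefficients by $D$ and gives $\|\beta\|_1\le2\sqrt n$. Lemmas 3.1 and 5.2 now give at least $2(2^{m/4}-1)\ge2^{n^c}$ iterations. ∎

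## 6 Conclusions

The convergence of ACC cannot be strengthened to a polynomial smoothed bound. With two clusters and a random start, a superpolynomial run survives every perturbation within an inverse polynomial radius. With three or more clusters, almost every Gaussian data set in the stated range of dimensions admits a stretched exponential run. Both proofs also apply when samples are reassigned by score alone: one simply drops node 0 and the tests $(0,k)$.

The results have limits. They concern separable clusters with an inactive $\ell_1$ constraint. The data of Thm. 4.1 are designed, and we give no efficient way to find the start in Thm. 5.1. Neither theorem excludes fast convergence when both the data and the start are random. It also remains open whether the bound of Thm. 4.1 can be raised to $2^{n^{\Omega(1)}}$.

## References

[1] Dai W, Brisimi T, Xu T, Wang T, Saligrama V, Paschalidis ICh. A joint clustering and classification approach for healthcare predictive analytics.

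[2] Vattani A. k-means requires exponentially many iterations even in the plane. arXiv:0812.0382.

[3] Arthur D, Manthey B, Röglin H. k-Means has polynomial smoothed complexity. arXiv:0904.1113.

[4] Felzenszwalb P, Girshick R, McAllester D, Ramanan D. Object detection with discriminatively trained part-based models. IEEE Transactions on Pattern Analysis and Machine Intelligence. 2010;32(9):1627–1645.

[5] Hoai M, Zisserman A. Discriminative sub-categorization. In: IEEE Conference on Computer Vision and Pattern Recognition; 2013. p. 1666–1673.

[6] Gärtner B, Jaggi M, Maria C. An exponential lower bound on the complexity of regularization paths. arXiv:0903.4817.

[7] Spielman DA, Teng SH. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. Journal of the ACM. 2004;51(3):385–463.

[8] Angel O, Bubeck S, Peres Y, Wei F. Local max-cut in smoothed polynomial time. In: ACM Symposium on Theory of Computing; 2017.

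[9] Christ M, Yannakakis M. The smoothed complexity of policy iteration for Markov decision processes. arXiv:2212.00083.

[10] Michel L, Scott A. Superpolynomial smoothed complexity of 3-FLIP in Local Max-Cut. arXiv:2310.19594.

[11] Lueker GS. Exponentially small bounds on the expected optimum of the partition and subset sum problems. Random Structures and Algorithms. 1998;12(1):51–62.

[12] Hsu D, Muthukumar V, Xu J. On the proliferation of support vectors in high dimensions. In: International Conference on Artificial Intelligence and Statistics; 2021.

[13] Vershynin R. High-Dimensional Probability. Cambridge University Press; 2018.
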